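# Limits on Learning Network Structure via the Moments of Pairwise Exponential Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise exponential Markov random field (PE-MRF) couples vector-valued node statistics through bilinear interactions. The group graphical lasso of Park, Hallac, Boyd and Leskovec estimates its graph from the first two moments of these statistics. We determine exactly what those moments reveal when the base measures are unrestricted. For any fixed interaction with a connected graph, the attainable covariance matrices form the interior of an explicit convex cone. For scalar nodes with positive interactions, this is the completely positive cone, whatever the connected graph. Hence every scalar tree model shares its mean and covariance with a model on every other tree. We also construct models on any tree that satisfy the assumptions of the published sparsistency theorem, yet lead its estimator to any prescribed connected graph. That theorem is therefore false as stated. Finally, no fixed finite list of expectations identifies the tree when both base measures and interaction strengths are unrestricted. For bounded scalar nodes with a known bound on the strengths, the second moments of two features per node do identify it.

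## 1 Introduction

Many methods for learning a Markov random field first compress the data to a covariance matrix. For Gaussian data, the zeros of its inverse give the graph. Loh and Wainwright [14] proved the same for categorical data on graphs with singleton separator sets, such as trees.

Park et al. [16] proposed extending this approach to all PE-MRFs. Their estimator uses the empirical moment matrix of the node statistics and, apart from a diagonal offset at discrete nodes, ignores the base measures. Their Theorem 5.2 asserts that it recovers any graph with singleton separator sets, under incoherence and bounded moments.

In this paper, we ask how much any estimator with this input can learn. We fix the interaction, let the base measures vary, and compute the set of resulting moment matrices. The description holds for every connected graph, with arbitrary signs and node dimensions. The set turns out to be convex, and it does not change when the interaction is multiplied by a positive constant. For scalar trees it depends only on a pattern of node signs, and not on the tree.

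**Summary of Contributions.**

- For every interaction with a connected graph, we find all means and covariances attainable as the base measures vary (Theorem 3.1).
- We show that a rule using only the moment matrix, if consistent at one smooth scalar tree model, is inconsistent at a model on every other tree (Theorem 5.2).
- We show that, on any tree and under the assumptions of [16], the group graphical lasso can converge to any connected graph (Theorem 5.3).
- We show that no fixed finite list of expectations identifies all scalar trees, whereas two features per node suffice under known bounds on the nodes and interactions (Section 6).

### 1.1 Related Work on Moments of Pairwise Models

**Inverse Covariance Methods.** The analysis in [16] builds on Ravikumar et al. [17] and on Loh and Wainwright [14]. Bento and Montanari [2] showed that several specific algorithms fail on strongly coupled Ising models. With known base measures, the moments determine the parameters of a minimal family, although computing them is hard [5, 15]. For Ising models of bounded width, higher moments restore tractability [12]. Our obstruction is informational, and it already occurs on trees.

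**Unknown Base Measures.** Yang, Ning and Liu [19] learn scalar models with unknown base measures from full samples. Sei and Yano [18] construct models with prescribed marginals and interactions, and relate them to entropic optimal transport. Our construction works near the zero-temperature limit of that problem.

**Attainable Covariances.** Attractive models have nonnegative covariances by the FKG inequality [9]. Attractive Gaussian covariances are the inverse M-matrices [13]. For zero-field Ising ferromagnets, complete positivity follows from the random-cluster representation [8]. Emery and Lantuéjoul [7] study the moments compatible with a given set of values, without a Markov constraint. We know of no earlier description of the covariances compatible with a given interaction.

**Folding.** Comparing two independent copies of a field is a classical device [11], which also underlies the loss in [19]. Van den Berg and Gandolfi [3] developed it as *folding*. Gandolfi [10] noted that folding an Ising model doubles its interaction, and iterated it to prove the FKG inequality. We borrow this idea and apply it to interactions of arbitrary sign.

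## 2 Problem Setup

### 2.1 Models and Stable Vectors

Let $V=\{1,\dots,p\}$ with $p\ge2$. We identify each node with its sufficient statistic $X_r\in\mathbf R^{m_r}$ and put $d=\sum_r m_r$. An *interaction* $\Theta$ consists of matrices $\Theta_{st}=\Theta_{ts}^T\in\mathbf R^{m_s\times m_t}$ for $s\ne t$. Its graph has an edge $st$ when $\Theta_{st}\ne0$.

**Definition.** The class $\mathcal P(\Theta)$ consists of the probability measures with finite second moments of the form
$$P(dx)=e^{H(x)}\prod_r\nu_r(dx_r),\qquad H(x)=\sum_{s<t}x_s^T\Theta_{st}x_t. \tag{1}$$
Each $\nu_r$ is a $\sigma$-finite measure not supported on an affine hyperplane.

This is the PE-MRF of [16], with the single-node terms and the normalizing constant absorbed into the $\nu_r$. We call $P$ *smooth* if $P$ and all the $\nu_r$ are finite positive combinations of nondegenerate Gaussian measures. Translation preserves both $\mathcal P(\Theta)$ and smoothness, because $H(x-\mu)-H(x)$ is affine in $x$.

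**Stable Vectors.** For $b\in\mathbf R^d$ and $S\subseteq V$, put
$$\operatorname{supp}b=\{r:b_r\ne0\},\qquad \operatorname{cut}_S(b)=\sum_{s\in S,\ t\notin S}b_s^T\Theta_{st}b_t .$$
A nonzero $b$ is *stable* if $\operatorname{cut}_S(b)>0$ for every nonempty $S\subsetneq\operatorname{supp}b$. Negating the blocks in $S$ lowers $H(b)$ by $2\operatorname{cut}_S(b)$. So $b$ is stable exactly when $\pm b$ are the only maximizers of $H$ among the blockwise sign changes of $b$. Every nonzero vector supported on a single node is stable.

Let $O(\Theta)$ be the open set of stable vectors with support $V$, and define
$$K(\Theta)=\text{the closed convex cone generated by }\{bb^T:b\in O(\Theta)\}.$$
Interiors are taken in the space $\mathbf S^d$ of symmetric matrices, with $\langle A,B\rangle=\mathbf{Tr}(AB)$.

**Lemma 2.1** *If the graph of $\Theta$ is connected, every stable vector lies in the closure of $O(\Theta)$. In particular, $O(\Theta)$ is nonempty.*

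*Proof.* Let $b$ be stable with support $D\ne V$, and let $t\notin D$ have a neighbor in $D$. Stability is an open condition among vectors with support $D$. After an arbitrarily small change to $b$, we may therefore assume that $g=\sum_{s\in D}\Theta_{ts}b_s\neq0$. Put $\varepsilon g$ in block $t$. The cut between $t$ and $D$ equals $\varepsilon\|g\|^2$. Every other cut splits $D$, so it is positive for small $\varepsilon>0$. The new vector is stable, and we repeat until the support is $V$. ∎

### 2.2 Examples of the Cone

**Attractive Scalar Models.** Suppose that all $m_r=1$, all $\Theta_{st}\ge0$, and the graph is connected. If a vector with full support has entries of both signs, the cut between them is negative. So $O(\Theta)$ consists of the positive vectors and their negatives. Hence $K(\Theta)$ is the completely positive cone
$$\mathrm{CP}_p=\{BB^T:B\text{ is entrywise nonnegative with }p\text{ rows}\}.$$
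For $p\geq5$, this is strictly smaller than the cone of positive semidefinite matrices with nonnegative entries [4].

**Trees.** Each edge of a tree is itself a cut. Thus $b\in O(\Theta)$ exactly when $b_s^T\Theta_{st}b_t>0$ on every edge. For scalar nodes, choose signs with $\sigma_s\sigma_t=\operatorname{sign}\Theta_{st}$ on the edges. Then $K(\Theta)=\mathbf{diag}(\sigma)\,\mathrm{CP}_p\,\mathbf{diag}(\sigma)$.

**A Frustrated Triangle.** Take three scalar nodes with all $\Theta_{st}=-1$. Then $O(\Theta)$ consists of the nonzero multiples of permutations of $(1,-u,-v)$ with $0<u,v<1$.

## 3 Attainable Moments: The Folding Approach

**Theorem 3.1** *For every interaction $\Theta$ with a connected graph,*
$$\{(\mathbf E_PX,\ \mathbf{Cov}_PX):P\in\mathcal P(\Theta)\}=\mathbf R^d\times\operatorname{int}K(\Theta).$$
*Each pair on the right is attained by a smooth model and by a finitely supported model.*

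This section proves that every covariance lies in $\operatorname{int}K(\Theta)$. Section 4 proves the converse.

### 3.1 Reduction to Two-Point Models

**Notation.** For $\sigma\in\{\pm1\}^p$, write $\sigma b=(\sigma_rb_r)_r$. Let $Q_b$ be the law of $\sigma b$ when $\sigma$ has probability proportional to $e^{H(\sigma b)}$. This law has mean zero. Its covariance $C(b)$ is continuous in $b$ and satisfies $C(\sigma b)=C(b)$.

**Lemma 3.2** *Let $X,X'$ be independent with a common law of the form (1) and finite second moments. The $\nu_r$ may be degenerate here. With $W=(X-X')/\sqrt2$,*
$$\mathbf{Cov}\,X=\mathbf E\,C(W).$$

*Proof.* Put $U=(X+X')/\sqrt2$. Since $H$ is a quadratic form, the pair $(X,X')$ has density $e^{H(U)+H(W)}$ with respect to $\pi=\prod_r(\nu_r\otimes\nu_r)$. Exchanging $X_r$ and $X_r'$ preserves $\pi$ and $U$, and negates $W_r$. Averaging over all $2^p$ exchanges shows that $\mathbf E\,WW^T$ and $\mathbf E\,C(W)$ both equal
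$$\int e^{H(U)}\Big(2^{-p}\sum_\sigma e^{H(\sigma W)}\Big)C(W)\,d\pi .$$
Finally, $\mathbf E\,WW^T=\mathbf{Cov}\,X$. ∎

### 3.2 Iterating to Zero Temperature

The law $Q_b$ is itself of the form (1), with $\nu_r\propto\delta_{b_r}+\delta_{-b_r}$. Applying Lemma 3.2 to it either shrinks the support or doubles the inverse temperature. Call $A\in\mathbf S^d$ *admissible* if $b^TAb\ge0$ on $O(\Theta)$. By Lemma 2.1, this inequality then holds for every stable $b$.

**Lemma 3.3** *Let $A$ be admissible and put $f(b)=\langle A,C(b)\rangle$. Then $f\ge0$ everywhere. If $b$ is stable and $f(b)=0$, then $b^TAb=0$.*

*Proof.* We use induction on the size of $D=\operatorname{supp}b$, starting from $f(0)=0$. Let $D$ be nonempty. For $k\ge0$, let $q_k$ be the distribution on $\{\pm1\}^D$ proportional to $\exp(2^kH(\sigma b))$, and put
$$f_k=2^{-k}f(2^{k/2}b)=\sum_\sigma q_k(\sigma)\,(\sigma b)^TA(\sigma b),\qquad \rho_k=2\sum_\sigma q_k(\sigma)^2 .$$
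The sequence $f_k$ is bounded.

Apply Lemma 3.2 to $Q_{2^{k/2}b}$. Since $q_k(\sigma)=q_k(-\sigma)$, the two copies have opposite signs throughout $D$ with probability $\rho_k/2$. On that event, $W$ is a blockwise sign change of $2^{(k+1)/2}b$. Otherwise $W$ has smaller support, and $f(W)\ge0$ by induction. Thus $f_k\ge\rho_kf_{k+1}$, and so
$$f(b)\ge\rho_0\rho_1\cdots\rho_{k-1}\,f_k. \tag{2}$$

Let $g\ge2$ be the number of maximizers of $H(\sigma b)$ on $\{\pm1\}^D$. The distributions $q_k$ converge to the uniform distribution on these maximizers, with error $O(e^{-c2^k})$ for some $c>0$. Hence $\rho_k=2/g+O(e^{-c2^k})$.

If $g>2$, the product in (2) tends to zero, and $f(b)\ge0$.

If $g=2$, call the maximizers $\pm\sigma^*$. Then $\sigma^*b$ is stable, and the product converges to some $c_b>0$. Therefore
$$f(b)\ge c_b\,(\sigma^*b)^TA(\sigma^*b)\ge0 .$$
A stable $b$ falls in this case with $\sigma^*b=\pm b$, which gives the second claim. ∎

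### 3.3 Excluding the Boundary

Let $P\in\mathcal P(\Theta)$ have covariance $\Sigma$. If $\Sigma\notin\operatorname{int}K(\Theta)$, separation gives a nonzero admissible $A$ with $\langle A,\Sigma\rangle\le0$. We derive a contradiction by showing that $A=0$.

By Lemmas 3.2 and 3.3, $f(W)=0$ almost surely. Let $\mathcal X_r$ be the support of $\nu_r$, and put $\Delta_r=(\mathcal X_r-\mathcal X_r)/\sqrt2$. The support of $P$ is $\prod_r\mathcal X_r$, so by continuity $f$ vanishes on $\prod_r\Delta_r$. Each $\Delta_r$ is symmetric, contains $0$, and spans $\mathbf R^{m_r}$.

**Diagonal Blocks.** Vectors supported on node $r$ are stable, so $A_{rr}\succeq0$. By Lemma 3.3, the quadratic form of $A_{rr}$ vanishes on the spanning set $\Delta_r$. Hence $A_{rr}=0$.

**Off-Diagonal Blocks.** We first check that any two nonzero linear forms $l_1,l_2$ are simultaneously nonzero somewhere on $\Delta_r$. Both are nonconstant on $\mathcal X_r$. Choose $x,y\in\mathcal X_r$ with $l_1(x)\ne l_1(y)$. If $l_2(x)\ne l_2(y)$, we are done. Otherwise choose $z\in\mathcal X_r$ with a different value of $l_2$. Then one of $z-x$ and $z-y$ works.

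Now let $s=r_0,r_1,\dots,r_k=t$ be a shortest path. Choose $b_{r_i}\in\Delta_{r_i}$ successively so that
$$b_{r_{i-1}}^T\Theta_{r_{i-1}r_i}b_{r_i}>0\quad(i>0),\qquad b_{r_i}^T\Theta_{r_ir_{i+1}}\ne0\quad(i<k).$$
This is possible by the preceding observation and the symmetry of $\Delta_{r_i}$. Set the other blocks to zero. A shortest path has no chords, so $b$ is stable, and Lemma 3.3 gives $b^TAb=0$.

All nearby vectors with the same support are stable too. The principal submatrix of $A$ on the path therefore defines a quadratic form with a local minimum at $b$, so it is positive semidefinite. Its diagonal is zero, so it vanishes. In particular, $A_{st}=0$.

Thus $A=0$, which proves that $\Sigma\in\operatorname{int}K(\Theta)$. ∎

## 4 Constructing Models with Prescribed Moments

We choose base measures under which finitely many prescribed configurations carry almost all the mass. A linear correction then makes the moments exact.

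**Locked Configurations.** Let $z^0,\dots,z^k\in\mathbf R^d$. A labeling $\ell\in\{0,\dots,k\}^p$ defines the mixed configuration $z[\ell]=(z_r^{\ell_r})_r$. Put
$$h_r(a)=\tfrac12\sum_{t\ne r}(z_r^a)^T\Theta_{rt}z_t^a,\qquad \gamma(\ell)=\sum_rh_r(\ell_r)-H(z[\ell]).$$
Constant labelings have $\gamma(\ell)=0$. We call the points *locked* if $\gamma(\ell)>0$ for every other labeling.

**Lemma 4.1** *Let $z^0,\dots,z^k$ be locked and affinely span $\mathbf R^d$. Let $\phi:\mathbf R^d\to\mathbf R^N$ have the constant $1$ as a component. Suppose that every $\phi(z[\ell])$ lies in $\mathcal L=\operatorname{span}\{\phi(z^a)\}_a$.*

*Then there are $C,\delta>0$ with the following property. For every $\beta\ge C$ and every probability vector $w$ with $\min_aw_a>Ce^{-\delta\beta}$, some finitely supported $P\in\mathcal P(\beta\Theta)$ satisfies*
$$\mathbf E_P\phi=\sum_aw_a\phi(z^a).$$
*If $\phi$ is polynomial and $\mathcal L=\mathbf R^N$, then $P$ can instead be chosen smooth.*

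*Proof.* For a positive vector $u$, take
$$\nu_1=\sum_au_ae^{-\beta h_1(a)}\delta_{z_1^a},\qquad \nu_r=\sum_ae^{-\beta h_r(a)}\delta_{z_r^a}\quad(r>1).$$
None of these is supported on a hyperplane. We have $\int\phi\,e^{\beta H}\prod_r d\nu_r=\Phi_\beta u$, where column $a$ of $\Phi_\beta$ is
$$\sum_{\ell:\ \ell_1=a}e^{-\beta\gamma(\ell)}\phi(z[\ell])=\phi(z^a)+O(e^{-\delta\beta}).$$
Here $\delta$ is the least positive value of $\gamma$.

Each $\Phi_\beta$ maps into $\mathcal L$, and the limit $\Phi_\infty$ maps onto $\mathcal L$. So for large $\beta$, the map $\Phi_\beta$ has a right inverse $\Phi_\beta^+$ on $\mathcal L$ with uniformly bounded norm. Set
$$u=w+\Phi_\beta^+(\Phi_\infty-\Phi_\beta)w .$$
Then $\Phi_\beta u=\Phi_\infty w$ and $\|u-w\|_\infty\le Ce^{-\delta\beta}$, so $u$ is positive. The constant component of $\phi$ shows that the total mass is one.

For the last claim, fix $\beta$ and replace each $\delta_{z_r^a}$ by $\mathcal N(z_r^a,\eta^2I)$. For small $\eta$, the joint measure is a finite Gaussian mixture. By dominated convergence, the new matrix tends to $\Phi_\beta$ as $\eta\to0$. Since $\Phi_\beta$ is onto $\mathbf R^N$, a second small correction of $u$ restores equality and keeps $u$ positive. ∎

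*Completion of the proof of Theorem 3.1.* Let $\Sigma\in\operatorname{int}K(\Theta)$. Since $O(\Theta)$ is open and nonempty, finitely many matrices $bb^T$ with $b\in O(\Theta)$ span $\mathbf S^d$. Subtracting a small multiple of their sum from $\Sigma$ leaves a point of $\operatorname{int}K(\Theta)$. That point is a finite nonnegative combination of generators, because a convex set and its closure have the same interior. Hence
$$\Sigma=\sum_{j=1}^Jc_j\,b^j(b^j)^T,\qquad c_j>0,\quad b^j\in O(\Theta), \tag{3}$$
where the matrices $b^j(b^j)^T$ span $\mathbf S^d$.

**Choice of Points.** For large $\kappa$, put
$$z^0=0,\qquad z^{2j-1}=\kappa^{2j-1}b^j,\qquad z^{2j}=-\kappa^{2j}b^j .$$
Consider a nonconstant labeling whose largest label is $a$, and let $S=\{r:\ell_r=a\}$. The terms of $\gamma(\ell)$ involving only label $a$ sum to $\frac12\operatorname{cut}_S(z^a)$. Thus
$$\gamma(\ell)=\tfrac12\kappa^{2a}\operatorname{cut}_S(b^{\lceil a/2\rceil})+O(\kappa^{2a-1}).$$
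Fix $\kappa$ so large that the points are locked.

Take $\phi(x)=(1,x,xx^T)$, with values in $\mathbf R\times\mathbf R^d\times\mathbf S^d$. The span of $\phi(z^0)$, $\phi(z^{2j-1})$ and $\phi(z^{2j})$ contains $(1,0,0)$, $(0,b^j,0)$ and $(0,0,b^j(b^j)^T)$. So $\mathcal L$ is the whole space, and the points affinely span $\mathbf R^d$.

**Choice of Weights.** Put
$$\alpha_{2j-1}=\frac{c_j}{\kappa^{4j-2}(1+\kappa)},\qquad \alpha_{2j}=\frac{\alpha_{2j-1}}\kappa .$$
Then $\sum_{a\ge1}\alpha_az^a=0$ and $\sum_{a\ge1}\alpha_az^a(z^a)^T=\Sigma$. Let $w_a=\alpha_a/\beta$ for $a\ge1$, and give the remaining mass to $z^0$. For large $\beta$, all these weights exceed $Ce^{-\delta\beta}$.

Lemma 4.1 gives a random vector $Y$ with interaction $\beta\Theta$, mean zero and covariance $\Sigma/\beta$. Its law can be finitely supported or smooth. For any $\mu$, the vector $X=\mu+\sqrt\beta\,Y$ has interaction $\Theta$, mean $\mu$ and covariance $\Sigma$. ∎

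**Corollary 4.2** *Let $P\in\mathcal P(\Theta)$ have a connected graph $G$. A smooth model with graph $G'$ has the same mean and covariance as $P$ in each of the following cases.*

1. *The nodes are scalar, $G$ is a tree or $\Theta$ is attractive, and $G'$ is any connected graph on $V$.*
2. *The nodes and the interaction are arbitrary, and $G'$ is any graph on $V$ containing $G$.*

*Proof.* In case 1, take $\sigma$ as in Section 2.2, with all signs positive if $\Theta$ is attractive. Put $\Theta'_{st}=\sigma_s\sigma_t$ on the edges of $G'$. Then $K(\Theta')=K(\Theta)$.

In case 2, write the covariance as in (3). Obtain $\Theta'$ by putting small nonzero blocks on the new edges. All the $b^j$ remain in $O(\Theta')$, so $\Sigma\in\operatorname{int}K(\Theta')$.

Theorem 3.1 now applies in both cases. ∎

## 5 Sparsistency

**Notation.** Throughout this section the model is fixed and the number $n$ of i.i.d. samples tends to infinity. Let $\hat M_n$ be the empirical second-moment matrix of the vector $(1,X)$. A *moment rule* is a sequence of measurable maps from $\hat M_n$ to graphs. It does not receive the base measures.

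We use Prokhorov's local limit theorem in $\mathbf R^N$ (see [1]). It concerns i.i.d. vectors with finite nonsingular covariance. If the sum of finitely many of them has a density, then the central limit theorem holds in total variation.

**Lemma 5.1** *Let $P,Q$ be smooth, and let $\hat\psi_n$ list the empirical moments of orders $1$ to $k$.*

1. *If the moments of $P$ and $Q$ agree up to order $k$, then $P(\hat\psi_n\in B_n)\to0$ implies $Q(\hat\psi_n\in B_n)\to0$ for any Borel sets $B_n$.*
2. *If they agree up to order $2k$, the total variation distance between the two laws of $\hat\psi_n$ tends to zero.*

*Proof.* Let $\psi(x)\in\mathbf R^N$ list the monomials of degrees $1$ to $k$. No nontrivial combination of them is constant. So $\psi(X)$ has nonsingular covariance, and the vectors $\partial_j\psi(x)$ span $\mathbf R^N$ as $j$ and $x$ vary.

The map $(x^1,\dots,x^N)\mapsto\sum_i\psi(x^i)$ therefore has a surjective differential at some point. Its Jacobian minors are polynomials, so this holds almost everywhere. Hence the sum of $N$ independent copies of $\psi(X)$ has a density.

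Under each model, $\sqrt n(\hat\psi_n-\mathbf E\psi)$ now converges in total variation to a nondegenerate centered Gaussian. The centering is the same for both models. The two limits are mutually absolutely continuous, and in case 2 they are equal. ∎

**Theorem 5.2** *Let $P$ be smooth with connected graph $G$. Suppose that a moment rule returns $G$ with probability tending to one under $P$. For every $G'$ allowed in Corollary 4.2, there is a smooth model with graph $G'$ under which the rule still returns $G$ with probability tending to one.*

*Proof.* Apply Corollary 4.2 and then Lemma 5.1(1) with $k=2$. ∎

For example, consistency at a single Gaussian tree forces inconsistency at a model on each of the other trees.

**The Group Graphical Lasso.** For continuous nodes, the offset in [16] is zero. With unit weights, the estimator is
$$\hat\Omega=\arg\min_{\Omega\succ0}\ \langle\Omega,\hat M_n\rangle-\log\det\Omega+\lambda_n\sum_{s\ne t}\|\Omega_{st}\|_F ,$$
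where $s,t$ range over $V$. The edge estimate of [16, Theorem 5.2] is $\hat E=\{st:\|\hat\Omega_{st}\|>c\lambda_n\}$, for a constant $c\ge2$ that does not depend on $n$. What follows holds for either the spectral or the Frobenius norm.

**Assumptions.** That theorem makes three assumptions:

1. The graph has singleton separator sets.
2. An operator norm of $\Gamma_{S^cS}\Gamma_{SS}^{-1}$ is at most $1-\alpha$. Here $\Gamma=M\otimes M$ with $M=\mathbf E\hat M_n$, and $S$ indexes the true edges and the diagonal.
3. The sufficient statistics have bounded mean and covariance.

**Theorem 5.3** *Let $\Theta$ be any interaction whose graph is a tree $T$, with any node dimensions. Let $F$ be any connected graph on $V$. There is a smooth $P\in\mathcal P(\Theta)$ with the following properties.*

1. *The three assumptions hold, with unit weights and $\alpha=1/2$.*
2. *The nonzero off-diagonal blocks of $(\mathbf{Cov}_PX)^{-1}$ are exactly the edges of $F$.*
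3. *If $c\ge2$, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then $P(\hat E=F)\to1$.*

*Proof.* Take $b\in O(\Theta)$. Let $U\in\mathbf R^{d\times p}$ have $b_r/\|b_r\|$ in block $r$ of column $r$, and zeros elsewhere. Then $U^TU=I$. Since $T$ is a tree, $Uv\in O(\Theta)$ for every positive vector $v$.

Let $A_F$ be the adjacency matrix of $F$. For small $\varepsilon>0$, put
$$\Sigma=(I-\varepsilon UA_FU^T)^{-1}=U(I-\varepsilon A_F)^{-1}U^T+(I-UU^T).$$

The power series of $(1-x)^{-1/2}$ has positive coefficients, and $F$ is connected. So $B=(I-\varepsilon A_F)^{-1/2}$ has positive entries, and the columns of $UB$ lie in $O(\Theta)$. The matrix $I-UU^T$ is positive semidefinite and block diagonal, so it lies in $K(\Theta)$ by Lemma 2.1. Thus $\Sigma\in K(\Theta)$.

Suppose that an admissible $A$ has $\langle A,\Sigma\rangle=0$. Its quadratic form then vanishes at the columns of $UB$, which lie in the open set $O(\Theta)$. These points are local minima, so $A\succeq0$. Since $\Sigma\succ0$, we get $A=0$. Hence $\Sigma\in\operatorname{int}K(\Theta)$. Theorem 3.1 supplies a smooth $P$ with mean zero and covariance $\Sigma$, which proves statement 2.

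Trees have singleton separator sets, and smooth models have finite moments of every order. As $\varepsilon\to0$, the matrices $M=\mathbf{diag}(1,\Sigma)$ and $\Gamma$ tend to the identity, so $\Gamma_{S^cS}\Gamma_{SS}^{-1}\to0$. This proves statement 1 for small $\varepsilon$.

For $n>d$, we have $\hat M_n\succ0$ almost surely, so $\hat\Omega$ exists. Optimality gives $\hat\Omega^{-1}=\hat M_n+\lambda_nZ$, where $\|Z_{st}\|_F\le1$ on the penalized blocks and $Z$ is zero elsewhere. Since $\hat M_n-M=o_P(\lambda_n)$,
$$\hat\Omega=M^{-1}-\lambda_nM^{-1}ZM^{-1}+o_P(\lambda_n).$$
For small $\varepsilon$, every block of $M^{-1}ZM^{-1}$ has Frobenius norm at most $3/2$, uniformly in $Z$. So the off-diagonal blocks outside $F$ fall below $c\lambda_n$ with probability tending to one. The norms of the blocks on $F$ converge to $\varepsilon$. This proves statement 3. ∎

If $T$ is not a star, its complement is connected and can serve as $F$. The estimator then misclassifies **every pair of nodes**. This refutes the edge-recovery statement of [16, Theorem 5.2]. Knowing the base measures does not help that estimator, because it does not use them.

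**Standard Families.** The argument in [16] applies the inverse-covariance result of [14] outside its categorical setting. That step already fails for a binary–Gaussian–binary chain. Let $X_1,X_3\in\{\pm1\}$ and $X_2\in\mathbf R$ have density proportional to $\exp\{\theta x_2(x_1+x_3)-x_2^2/2\}$, with $\theta\ne0$. Put $\rho=\tanh(\theta^2)$. Then
$$\Sigma_{13}=\rho,\qquad\Sigma_{12}=\Sigma_{23}=\theta(1+\rho),\qquad\Sigma_{22}=1+2\theta^2(1+\rho).$$
The $(1,3)$ cofactor is
$$\Sigma_{12}\Sigma_{23}-\Sigma_{13}\Sigma_{22}=(1-\rho^2)\big(\theta^2-\tfrac12\sinh(2\theta^2)\big)\ne0 .$$
Diagonal offsets at the two binary nodes leave it unchanged.

## 6 Beyond Second Moments

One might try to repair the estimator by recording more statistics. No fixed finite list is enough, even if it contains arbitrary functions of all the nodes together.

**Theorem 6.1** *Let the nodes be scalar.*

1. *For every function $\phi:\mathbf R^p\to\mathbf R^N$, there is a vector $y$ such that each connected graph on $V$ is the graph of an attractive model with $\mathbf E\phi=y$. These models have finite support in $(-1,1)^p$.*
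2. *For every $k$, there are smooth models $P_T$, one on each of the $p^{p-2}$ trees, with the following property. Every estimator $\hat T_n$ that uses only the empirical moments up to order $k$ satisfies*
$$\limsup_{n\to\infty}\ \sum_TP_T(\hat T_n=T)\le1 .$$

The second statement says that, averaged over these models, such an estimator is asymptotically no better than a uniform guess.

*Proof.* Adjoin $1,x_1,\dots,x_p$ to $\phi$. Keeping these, delete components until the rest are linearly independent. Among the nonempty open boxes in $(-1,1)^p$, choose $B$ so that $\mathcal L=\operatorname{span}\phi(B)$ has the least dimension. The image of every nonempty open subset of $B$ then spans $\mathcal L$. After a translation, which we undo at the end, we may assume that $0\in B$.

Take $\dim\mathcal L$ distinct points $c_a\mathbf 1\in B$ on the diagonal. For a connected graph $G$ with $\Theta_{st}=1$ on its edges, these points have
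$$\gamma(\ell)=\tfrac12\sum_{st\in G}(c_{\ell_s}-c_{\ell_t})^2 ,$$
so they are locked. Being locked is an open condition, and there are finitely many graphs. Hence the points have open neighborhoods $B_a\subseteq B$ such that any choice of $z^a\in B_a$ is locked for every connected $G$.

Choose the $z^a$ successively so that the $\phi(z^a)$ form a basis of $\mathcal L$. Since $\phi$ contains $1$ and the coordinates, the $z^a$ affinely span $\mathbf R^p$. Every $z[\ell]$ lies in the box $B$, so $\phi(z[\ell])\in\mathcal L$. Lemma 4.1, with uniform $w$ and large $\beta$, gives statement 1.

For statement 2, let $\phi$ list the monomials of degree at most $2k$. Then $\mathcal L$ is the whole space, so the models can be chosen smooth. Fix a tree $T_0$. By Lemma 5.1(2), $P_T(\hat T_n=T)=P_{T_0}(\hat T_n=T)+o(1)$. Summing over $T$ completes the proof. ∎

The interaction strength in Theorem 6.1 depends on $\phi$. The next result shows that this dependence is necessary in statement 1. It uses a spanning tree rule in the manner of Chow and Liu [6].

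**Proposition 6.2** *Consider a scalar model on $[-1,1]^p$ whose graph is a tree $T$, with $|\Theta_{st}|\le\beta$. For $a,b\in\{\pm1\}$, put*
$$m_{st}(a,b)=\mathbf E\,e^{2\beta(aX_s+bX_t)},\qquad \omega_{st}=\left|\log\frac{m_{st}(1,1)\,m_{st}(-1,-1)}{m_{st}(1,-1)\,m_{st}(-1,1)}\right| .$$
*Then $T$ is the unique maximum-weight spanning tree for $\omega$, whatever the base measures.*

*Proof.* Negating a variable leaves $\omega$ unchanged, so we may assume that the model is attractive. We use Chebyshev's association inequality: reweighting a nondegenerate law by a positive, strictly increasing function strictly raises the mean of any strictly increasing function.

Fix $s$. For a node $r$, put $k_\pm(x)=\mathbf E[e^{\pm2\beta X_s}\mid X_r=x]$. We claim that $k_+/k_-$ is strictly increasing. This is clear for $r=s$. Suppose it holds at $r$, and let $t$ be a neighbor of $r$ farther from $s$. The law of $X_r$ given $X_t=y$ is proportional to $e^{\Theta_{rt}xy}\pi(dx)$ for a fixed nondegenerate measure $\pi$. By the Markov property, the ratio at $t$ is the mean of $k_+/k_-$ under the law proportional to $k_-(x)e^{\Theta_{rt}xy}\pi(dx)$. This is strictly increasing in $y$, which proves the claim.

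Now let $r\ne s$, with $t$ as above. For a positive function $h$, define
$$\Psi(h)=\frac{\mathbf E[k_+(X_r)h(X_r)]}{\mathbf E[k_-(X_r)h(X_r)]} .$$
By the claim, $\Psi(h)>\Psi(\tilde h)$ whenever $h/\tilde h$ is strictly increasing. With $h_\pm(x)=\mathbf E[e^{\pm2\beta X_t}\mid X_r=x]$, we have
$$\omega_{sr}=\log\frac{\Psi(e^{2\beta x})}{\Psi(e^{-2\beta x})},\qquad \omega_{st}=\left|\log\frac{\Psi(h_+)}{\Psi(h_-)}\right| .$$

The derivative of $\log h_\pm$ is $\Theta_{rt}$ times the difference between the means of two nondegenerate laws on $[-1,1]$. It therefore lies in $(-2\beta,2\beta)$. So both $\Psi(h_+)$ and $\Psi(h_-)$ lie strictly between $\Psi(e^{-2\beta x})$ and $\Psi(e^{2\beta x})$. Hence $\omega_{st}<\omega_{sr}$.

By symmetry, shortening a path of two or more edges from either end strictly increases the weight of its pair of endpoints. Every non-edge is thus lighter than every edge on the path joining its endpoints. This makes $T$ the unique maximizer. ∎

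## 7 Conclusion

For any interaction with a connected graph and unrestricted base measures, the attainable covariances of a PE-MRF are exactly the interior of the cone generated by its stable vectors. On scalar trees this cone does not identify the tree, so no rule based on the moment matrix alone is sparsistent for all such models. Singleton separators, incoherence and bounded moments do not make the group graphical lasso sparsistent.

Our statistical statements are asymptotic in $n$ for a fixed model, and the models of Section 4 place small masses far from the mean. The lower bounds do not apply to estimators that use known base measures or full samples. A natural next question is how the attainable set shrinks under shape constraints on the base measures, such as log-concavity.
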